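\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\renewcommand{\theclaim}{\Alph{claim}}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hE}{\widehat{\mathbb{E}}}
\newcommand{\hP}{\widehat{\Pr}}
\newcommand{\hR}{\widehat{R}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\title{Sharp Bounds on How Much SGD Forgets\\ of a Simple Classifier in the Kernel Regime}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nakkiran et al.\ observed that a network trained by stochastic gradient descent (SGD) learns a linear classifier early and keeps it while it fits the training set. We determine how much of this retention can be guaranteed for two-layer ReLU networks in the kernel regime, trained with cross-entropy loss. The inputs are uniform on $\{\pm1\}^d$, the labels are arbitrary, there are $d^{k+1/2}$ examples, and $d\to\infty$.

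Suppose that a single coordinate, or any classifier of degree at most $k$, has error $\eps$, and that SGD has had time to learn it. In the worst case over the labels and $k$, the test error passes through three phases. Before memorization begins it is at most $3\eps$, and the constant $3$ is optimal. During memorization it peaks at $\Theta(\eps\log(1/\eps)/\log\log(1/\eps))$. Long after the training set is fitted it is $2\eps$. The upper bounds extend to all halfspaces, with an additional term that vanishes as $k$ grows. In each matching example the network first learns the linear classifier. In one of them, a test accuracy of about $75\%$ falls to about $50\%$ and is still there at zero training error.
\end{abstract}

\section{Introduction}

Neural networks that are large enough to memorize their training sets often generalize well. Nakkiran et al.~\cite{NKK} proposed to explain this through the order in which SGD learns. On the basis of experiments they made two claims. The first, \emph{linear learning}, is that a linear classifier accounts for the early progress of the network. The second, \emph{retention}, is that the network continues to classify correctly the points which this classifier gets right, even when it is trained to zero training error. They measured both effects by an information-theoretic quantity, the performance correlation.

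Linear learning has since been proved for two-layer networks with the kernel parametrization, square loss and well-conditioned inputs~\cite{HXAP}. Retention is the claim that bears on the final network, and \cite{NKK} prove it for a linear model on one sparse distribution. It does not follow from the fact that the loss decreases. A predictor can lower its loss and misclassify more points, and after memorization the training loss no longer controls the test loss.

In this paper we ask how much retention holds for \emph{every} way of labeling the inputs. We work with wide two-layer ReLU networks in the kernel regime, cross-entropy loss, and $n\approx d^{k+1/2}$ uniform points of the $d$-dimensional cube. The answer comes from two opposing effects:
\begin{enumerate}[(i)]
\item once a simple classifier has been learned, the gradients from the points it gets right must balance those from the points it gets wrong, and this limits forgetting; but
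\item a memorized example exerts almost no gradient, so it stops protecting the test points that resemble it.
\end{enumerate}
Our results in this setting are as follows. They are summarized in Table~\ref{tab}.

\begin{claim}[Informal]\label{clA}
If a classifier of degree at most $k$ has error $\eps$ and SGD has had time to learn it, then the test error is at most $3\eps$ before memorization, $O(\eps\log(1/\eps)/\log\log(1/\eps))$ at every polynomial time, and at most about $2\eps$ long after the training set is fitted.
\end{claim}

\begin{claim}[Informal]\label{clB}
None of these bounds can be improved uniformly in $k$. This holds even when the simple classifier is the first coordinate, and even when the network agrees with it almost everywhere earlier in training.
\end{claim}

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Phase & Time per example $\tau$ & Worst-case ratio of test error to $\eps$\\
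\midrule
Before memorization & $\tau\to0$ & $3$ (approached for small $\eps$)\\[4pt]
During memorization & $\tau$ fixed & $\Theta\Big(1+\dfrac{\min\{\tau,\log(1/\eps)\}}{\log(2+\tau)}\Big)$\\[10pt]
Long after fitting & $\tau\ge n^D$, $D$ large & $2$ (for every $\eps<1/2$)\\
\bottomrule
\end{tabular}
\caption{The worst case over the labels and $k$, taken separately at each time. The quantity $\tau$ is proportional to training time divided by sample size.}\label{tab}
\end{table}

So retention holds up to a constant factor at both ends of training, and up to no constant factor in between. The middle row is a worst-case epoch-wise double descent curve, with its peak at $\tau\asymp\log(1/\eps)$. In the examples for the first two rows the forgotten classifier is Bayes optimal.

Our examples are artificial and use large values of $k$. They do not contradict the experiments of \cite{NKK}, which concern natural data. They show that a stronger retention theorem, valid for all $k$, would need an assumption on the labels.

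\begin{remark}[Beyond a single coordinate]
The upper bounds apply to any classifier that is close to a low-degree polynomial. This includes all halfspaces, at the cost of a term that tends to zero with $1/k$.
\end{remark}

\begin{remark}[Beyond test error]
For unbiased labels and small $\eps$, the same three ratios govern the performance correlation (Lemma~\ref{lem:mu}). For moderate $\eps$ the performance correlation can start at its largest possible value and end negative (Theorem~\ref{thm:late}).
\end{remark}

\paragraph{Related Work.}
Hu et al.~(2020)~\cite{HXAP} prove linear learning, under much milder conditions on the width than ours. Ghosh, Mei \& Yu (2022)~\cite{GMY} show that kernel gradient flow with square loss fits polynomials of increasing degree, and that its test function is asymptotically unchanged while it interpolates the training set. Our middle phase shows that this last property fails for cross-entropy.

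The closest guarantee on classification error that we know of is due to Frei, Cao \& Gu (2021)~\cite{FCG}. For leaky ReLU networks, and a halfspace with constant margin, they show that \emph{some} iterate of online SGD has error $O(\eps\log(1/\eps))$. Their result allows any width and initialization. Ours is limited to the kernel regime, but it covers later iterates, including those that overfit, and it has matching lower bounds. Shamir (2022)~\cite{Sha} relates high-dimensional max-margin classifiers to the squared hinge loss, and the same principle underlies our last phase.

It is well known that convex losses can classify badly. See Long \& Servedio (2010), Ben-David et al.~(2012) and Ji et al.~(2022)~\cite{LS,BLSS,JAAKK}. These works choose the input distribution and study the minimizer over linear predictors. Our example in Section~\ref{sec:mid} shares with \cite{LS} the idea of a few groups of points pulling against one another. Kalai et al.~(2008)~\cite{KKMS} give constant-factor agnostic guarantees for least-squares polynomial regression.

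Error that is not monotone in training time has been studied by Nakkiran et al.~(2020) and Heckel \& Yilmaz (2021)~\cite{DDD,HY}. Gusev, Golikov \& Yarotsky (2026)~\cite{GGY} prove a collapse of accuracy in linear networks with vanishing initialization. That collapse occurs before the loss has moved, while ours occurs after the linear model has been fitted.

We use the standard linearization of wide networks~\cite{JGH,COB}. We also use the fact, from Mei, Misiakiewicz \& Montanari (2022)~\cite{MMM} and earlier work, that the high-degree part of a kernel matrix is close to a multiple of the identity. We prove the versions that we need.

\paragraph{Paper Organization.}
Section~\ref{sec:def} defines the model and states Claims~\ref{clA} and~\ref{clB} formally. Section~\ref{sec:upper} explains the upper bounds. Section~\ref{sec:mid} constructs the examples for the first two phases, and Section~\ref{sec:late} treats the end of training. Section~\ref{sec:disc} lists open questions. Full proofs are in the appendices.

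\section{Performance Correlation via Joint Error}\label{sec:def}

\subsection{Notation and Preliminaries}

The input $X$ is uniform on $\{\pm1\}^d$. A \emph{task} is a conditional law for a label $Y\in\{\pm1\}$, and it may change with $d$. A \emph{junta task} depends on a fixed set of coordinates and does not change with $d$. We fix an integer $k\ge1$ and draw $n=\lceil d^{k+1/2}\rceil$ independent examples. We write $\hE$, $\hP$ and $\|\cdot\|_n$ for the mean, probability and $L^2$ norm over the training set, and $\|\cdot\|_2$ for the population $L^2$ norm. Degree refers to the expansion in the characters $\chi_T(x)=\prod_{l\in T}x_l$.

The network has even width $N$ and is given by
\[
f(x;\theta)=\frac1{\sqrt N}\sum_{l=1}^N v_l\max\{0,\langle w_l,\bar x\rangle\},\qquad \bar x=\frac{1}{\sqrt2}\Big(\frac{x}{\sqrt d},\,1\Big).
\]
We use the symmetric initialization of \cite{COB,HXAP}. The neurons come in independent pairs that share a vector $w_l\sim\mathcal N(0,I)$ and have output weights $+1$ and $-1$. Both layers are trained by plain SGD with step size $\eta$. Each step uses one uniformly random training example and the loss $\phi(yf(x))$, where $\phi(m)=\log(1+e^{-m})$. Note that $-\phi'(m)=\sigma(-m)$ for the sigmoid $\sigma$. We let $f_t$ be the network after $\lfloor t/\eta\rfloor$ steps, and put $F_t=\operatorname{sign}f_t(X)$ and $\err(F)=\Pr[F\ne Y]$.

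\paragraph{Standing assumption (kernel regime).}
Every statement concerns a deterministic sequence of times $t=t(d)\le d^B$, where $B$ is an arbitrary constant. We assume $N\ge d^{B'}$ and $\eta\le d^{-B'}$, where $B'$ depends only on $B$ (Lemma~\ref{lem:sgd}). The symbol $o(1)$ denotes a quantity that tends to zero in probability as $d\to\infty$, over the training set, the initialization and the choices of SGD. The rate may depend on all fixed parameters.

\medskip
The tangent kernel of the network has the form $K(x,x')=\sum_T\lambda_{|T|}\chi_T(x)\chi_T(x')$. Put $c_*=\sum_{|T|>k}\lambda_{|T|}$. For large $d$ this lies between a positive constant depending on $k$ and $1$ (Lemma~\ref{lem:eig}). We measure time by
\[
\tau=c_*t/n .
\]

\subsection{Joint error}

For a classifier $\ell$ we write $L=\ell(X)$. The performance correlation of \cite{NKK} is $\mu_Y(F;L)=I(F;Y)-I(F;Y\mid L)$, measured in bits. It is at most $I(L;Y)$, and the retention claim says that it stays close to this value. We control it through a simpler quantity.

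\begin{definition}
The \emph{joint error} of $F$ and $L$ is $\omega(F,L)=\Pr[F\ne Y\text{ or }L\ne Y]$.
\end{definition}

Thus $\err(F)\le\omega(F,L)$, and $\omega(F,L)-\err(L)$ is the mass of the points that $L$ gets right and $F$ gets wrong.

\begin{lemma}\label{lem:mu}
If $Y$ is unbiased and $\omega=\omega(F,L)$, then $1-\mu_Y(F;L)=\omega\log_2(1/\omega)+O(\omega)$.
\end{lemma}

The case $F=L$ gives $1-I(L;Y)\sim\eps\log_2(1/\eps)$ for $\eps=\err(L)\to0$. So when $\omega/\eps$ is at most polylogarithmic in $1/\eps$, it is asymptotic to $(1-\mu_Y(F;L))/(1-I(L;Y))$.

We call $\ell:\{\pm1\}^d\to\{\pm1\}$ \emph{$(j,\delta)$-simple} if its part $\tilde\ell$ of degree at most $j$ satisfies $\|\ell-\tilde\ell\|_2\le\delta$. A coordinate is $(1,0)$-simple, and a decision tree of depth $j$ is $(j,0)$-simple. By Peres's theorem every halfspace is $(j,O(j^{-1/4}))$-simple for every $j$~\cite[Section 5.5]{OD}. Finally, let
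\[
\Psi(\eps,\tau)=1+\frac{\min\{\tau,\log(1/\eps)\}}{\log(2+\tau)} .
\]
As $\eps\to0$, the maximum of $\Psi$ over $\tau$ is $\Theta(\log(1/\eps)/\log\log(1/\eps))$.

\begin{theorem}[Claim~\ref{clA}, Restated]\label{thm:upper}
There is an absolute constant $C$ with the following property. Fix $1\le j\le k$ and $\eps,\delta\in[0,1]$. Consider any task and any $(j,\delta)$-simple classifier with $\err(L)\le\eps$, both allowed to depend on $d$. Suppose that $t/d^j\to\infty$.
\begin{enumerate}[(a)]
\item If $\tau\to0$, then $\omega(F_t,L)\le3\eps+2\delta+o(1)$.
\item If $\bar\eps:=\eps+\delta^2\in(0,\frac12]$, then $\omega(F_t,L)\le C\,\bar\eps\,\Psi(\bar\eps,\tau)+o(1)$.
\item If $\tau\ge n^D$ for a constant $D\ge3$, then $\omega(F_t,L)\le2\eps+\delta+C/D+o(1)$, and the training error is zero with probability tending to one.
\end{enumerate}
\end{theorem}

In all our examples $L=X_1$. We say that SGD \emph{first learns $L$} if $k\ge2$ and $\Pr[F_t\ne L]=o(1)$ whenever $t/d\to\infty$ and $t/d^k\to0$. At those times $\mu_Y(F_t;L)$ and $I(F_t;Y)$ are both $I(L;Y)+o(1)$.

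\begin{theorem}[Claim~\ref{clB}, Restated for the first two phases]\label{thm:lower}
In each of the following cases there are an integer $k$ and a junta task such that $L=X_1$ is the Bayes classifier, $\err(L)=\eps$, SGD first learns $L$, and the stated bound holds.
\begin{enumerate}[(a)]
\item For every integer $J\ge10$ and a sequence of values $\eps$ tending to zero: $\err(F_t)\ge(3-5/J)\eps-o(1)$ whenever $t/d^k\to\infty$ and $\tau\to0$.
\item For every $\eps\in(0,\frac12)$ and every $\tau_0>0$: $\err(F_t)\ge c\,\eps\,\Psi(\eps,\tau_0)-o(1)$ at $\tau=\tau_0$, where $c>0$ is an absolute constant.
\end{enumerate}
\end{theorem}

The lower bound for the last phase is Theorem~\ref{thm:late}.

\section{SGD Retains Most of an Accurate Simple Classifier}\label{sec:upper}

\paragraph{Setup.}
The network is close to the gradient flow $h$ of the training loss in the reproducing kernel space of $K$. Let $g$ be the part of $h$ of degree at most $k$. Each training example has a margin $m=yh(x)$, a gradient weight $u=\sigma(-m)$, and an accumulated weight $a=\int_0^\tau u$. On a test point the network is close to $g$. On a training point,
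\[
m\approx yg(x)+a .
\]
So $a$ measures how far the example has been memorized.

The flow can move along low-degree polynomials much faster than it memorizes, so it is always near equilibrium in those directions. For a low-degree classifier $\ell$ and $S=y\ell(x)$, this gives
\begin{equation}\label{eq:informal}
\hE[uS]\approx0\qquad\text{and}\qquad\hE[aS]\approx0 .
\end{equation}

\begin{proof}[Proof sketch for Theorem~\ref{thm:upper}]
Take $\delta=0$. Call an example \emph{forgotten} if $S=1$ and $yg\le0$. Since $g$ has low degree, the fraction of such examples is close to their population mass.

Before memorization $a\approx0$, so a forgotten example has $u\ge1/2$. The examples with $S=-1$ have total weight at most $\eps$. By \eqref{eq:informal} they can balance a forgotten mass of at most $2\eps$.

During memorization a forgotten example can have small $u$, but only if $a$ is large. In either case $a+(2+\tau)u$ is at least of order $\log(2+\tau)$. We show that the mean of this quantity is $O(\eps\min\{2+\tau,\log((2+\tau)/\eps)\})$, and apply Markov's inequality.

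Late in training almost all margins are at least about $\rho$, the logarithm of the inverse training loss. A forgotten example therefore has $\bar a=a/\rho$ at least about $1$. We show that $\hE\bar a^2\le\hE\bar a$, up to a small error. Together with \eqref{eq:informal} this gives $\hE[\bar a^2;S=1]\le\hE[2\bar a-\bar a^2;S=-1]\le\eps$. The full proof is in Appendix~\ref{app:upper}.
\end{proof}

\section{Memorization Can Make SGD Forget}\label{sec:mid}

Call a function $W(x,y)$ \emph{balanced} if $\E[W(X,Y)\,Y\,q(X)]=0$ for every polynomial $q$ of degree at most $k$. For a junta task, the picture of Section~\ref{sec:upper} leads to the equations
\begin{equation}\label{eq:limit}
\deg G_\tau\le k,\qquad U_\tau=\sigma(-yG_\tau-A_\tau)\ \text{ is balanced},\qquad A_\tau=\int_0^\tau U_{\tau'}\,d\tau' .
\end{equation}
Lemma~\ref{lem:ode} shows that the network converges to $G_\tau$ on test points. It remains to design a task on which $G_\tau$ behaves badly.

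\paragraph{Choosing which features have low degree.}
Our first tool makes any prescribed set of characters come before all the other nonconstant ones. It rests on the classical Fourier relation between the columns of a linear code and the weights of its codewords~\cite{PW}.

\begin{lemma}[Encoding]\label{lem:code}
Let $\mathcal S$ be a nonempty set of nonconstant characters of $\{\pm1\}^s$, and let $k=2^{s-1}|\mathcal S|+1$. There is a map $x\mapsto z(x)\in\{\pm1\}^s$, depending on finitely many coordinates other than $x_1$, with the following properties. The vector $z(X)$ is uniform. For each nonconstant character $\chi$, the function $x_1\chi(z(x))$ is a character of degree exactly $k$ if $\chi\in\mathcal S$, and of degree greater than $k$ otherwise.
\end{lemma}

An \emph{encoded task} has $Y=X_1S$, where the law of the sign $S$ given $X$ depends only on $z(X)$. We always train it with the value of $k$ from Lemma~\ref{lem:code}. If $0<\Pr[S=-1]<1/2$, then SGD first learns $L=X_1$ (Lemma~\ref{lem:first}).

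\paragraph{The Construction.}
Fix $J\ge4$ and let $p$ be a small power of $1/2$. The vector $z$ consists of $J$ blocks of $\log_2(1/p)$ bits. Let $b_l\in\{0,1\}$ indicate that block $l$ is all ones, and call $b_1+\dots+b_J$ the \emph{level} of the input. Let $\mathcal S$ consist of the characters that involve exactly two blocks.

The label is $X_1$, except that on level $J-1$ it is flipped at a constant rate, chosen so that $\Pr[S=-1]=\eps$. We require
\[
M:=p^J/\eps\ge3/2 .
\]
The flip rate is then at most $p$, so $X_1$ is the Bayes classifier. Level $J$ has no noise and has mass $M\eps$. We show that the network gets this whole level wrong.

\begin{proof}[Proof sketch for Theorem~\ref{thm:lower}]
Equations~\eqref{eq:limit} have a solution in which $x_1G_\tau$ is an affine function of the single feature $\sum_{l<l'}(b_l-p)(b_{l'}-p)$. Only three groups of points carry significant weight: level $0$, level $J$, and the flipped points. The flipped points push the logit down on level $J-1$, and with it the logit on level $J$. The points of level $J$ resist, and in equilibrium each has weight about $(1-2/J)/M$.

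Before memorization, this weight exceeds $1/2$ when $M=2-5/J$, so the logit on level $J$ has the wrong sign. This gives (a).

For large $M$, equilibrium only requires a margin of about $\log M$ on the \emph{training} points of level $J$. Memorization supplies margin at a rate of order $1/M$, and the logit falls by the same amount. It changes sign at a time of order $M\log M$. The flipped points start with a margin of order $-\log(1/\eps)$, so they keep pushing for a time of order $\log(1/\eps)$. We can therefore take $M\log M\asymp\log(1/\eps)$. The full proof, for every $\tau_0$, is in Appendix~\ref{app:lower}.
\end{proof}

\section{The Error Can Stay Doubled After Overfitting}\label{sec:late}

By Theorem~\ref{thm:upper}(c), long training undoes most of the damage just described. We now show that the remaining factor $2$ is attained at every error level, on tasks with almost no noise.

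\paragraph{The Model.}
Write $z=(z',\zeta,z'')$, where $\zeta$ is a single bit. Let $V$ be an event determined by $z'$. Let $b$ indicate that $z''$ is all ones, and let $p=\E b\le1/2$. Set
\[
\E[S\mid z]=(1-p)\one_{V^c}+\one_V\,\zeta\,(1-p+pb).
\]
So the label is almost always $X_1$ outside $V$ and $X_1\zeta$ on $V$. Let $\mathcal S$ contain all nonconstant characters except those that involve $\zeta$ and no bit of $z''$. We write $H_2$ for the binary entropy.

\begin{theorem}\label{thm:late}
For every $\eps\in(0,\frac12)$ and $\gamma>0$ there are $k$, $D$ and a junta task with the following properties. The Bayes error is at most $\gamma$, the classifier $L=X_1$ has $|\err(L)-\eps|\le\gamma$, and SGD first learns $L$. Whenever $\tau\ge n^D$, with probability tending to one the training error is zero and
\[
|\err(F_t)-2\eps|\le\gamma,\qquad\big|\mu_Y(F_t;L)-\big(1+2\eps-2H_2(\eps)\big)\big|\le\gamma .
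\]
\end{theorem}

\begin{proof}[Proof sketch]
For this task the late network is approximately proportional to the low-degree part of $\E[Y\mid X]$. On $V$ the feature $x_1\zeta$ has too high a degree to be learned, but $x_1\zeta(b-p)$ does not. This feature is positively correlated with the label, because the rare points with $b=1$ are noiseless. Yet it has the wrong sign whenever $b=0$. So the network errs on almost all of $V$, while $L$ errs on half of it. See Appendix~\ref{app:late}.
\end{proof}

For $\eps=1/4$ the test accuracy falls from about $75\%$ to about $50\%$, and the performance correlation from about $0.19$ to about $-0.12$ bits. The limiting performance correlation is negative for all $\eps\in[0.18,0.5)$. For $\eps$ near $1/2$ the network fits its training set and misclassifies nearly every test point.

\section{Discussion and Future Work}\label{sec:disc}

In the kernel regime on the cube, retention is a theorem when the simple classifier is very accurate, and it can fail completely when that classifier is only moderately accurate. Three of the four tasks in \cite{NKK} have linear accuracy of about $80\%$ or less. At such accuracies our model guarantees no positive performance correlation. This suggests that the retention seen in those experiments reflects a property of the data or of feature learning.

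Several questions remain. Our examples need $k$ to grow as $\eps\to0$, and we do not know the worst case for a fixed small $k$. We have determined the height of the peak only up to a constant factor. Finally, we do not know whether the same three rates hold for networks that learn their features.

\begin{thebibliography}{99}\small
\bibitem{BLSS} S.~Ben-David, D.~Loker, N.~Srebro and K.~Sridharan. Minimizing the misclassification error rate using a surrogate convex loss. ICML, 2012.
\bibitem{COB} L.~Chizat, E.~Oyallon and F.~Bach. On lazy training in differentiable programming. NeurIPS, 2019.
\bibitem{FCG} S.~Frei, Y.~Cao and Q.~Gu. Provable generalization of SGD-trained neural networks of any width in the presence of adversarial label noise. ICML, 2021. arXiv:2101.01152.
\bibitem{GMY} N.~Ghosh, S.~Mei and B.~Yu. The three stages of learning dynamics in high-dimensional kernel methods. ICLR, 2022. arXiv:2111.07167.
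\bibitem{GGY} Y.~Gusev, E.~Golikov and D.~Yarotsky. The accuracy well: nonmonotone accuracy dynamics at vanishing initialization. arXiv:2610.20439, 2026.
\bibitem{HY} R.~Heckel and F.~F.~Yilmaz. Early stopping in deep networks: double descent and how to eliminate it. ICLR, 2021.
\bibitem{HXAP} W.~Hu, L.~Xiao, B.~Adlam and J.~Pennington. The surprising simplicity of the early-time learning dynamics of neural networks. NeurIPS, 2020. arXiv:2006.14599.
\bibitem{JGH} A.~Jacot, F.~Gabriel and C.~Hongler. Neural tangent kernel: convergence and generalization in neural networks. NeurIPS, 2018.
\bibitem{JAAKK} Z.~Ji, K.~Ahn, P.~Awasthi, S.~Kale and S.~Karp. Agnostic learnability of halfspaces via logistic loss. ICML, 2022. arXiv:2201.13419.
\bibitem{KKMS} A.~Kalai, A.~Klivans, Y.~Mansour and R.~Servedio. Agnostically learning halfspaces. SIAM J.\ Computing 37, 2008.
\bibitem{LS} P.~Long and R.~Servedio. Random classification noise defeats all convex potential boosters. Machine Learning 78, 2010.
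\bibitem{LL} K.~Lyu and J.~Li. Gradient descent maximizes the margin of homogeneous neural networks. ICLR, 2020.
\bibitem{MMM} S.~Mei, T.~Misiakiewicz and A.~Montanari. Generalization error of random feature and kernel methods: hypercontractivity and kernel matrix concentration. Appl.\ Comput.\ Harmon.\ Anal.\ 59, 2022.
\bibitem{DDD} P.~Nakkiran, G.~Kaplun, Y.~Bansal, T.~Yang, B.~Barak and I.~Sutskever. Deep double descent: where bigger models and more data hurt. ICLR, 2020.
\bibitem{NKK} P.~Nakkiran, G.~Kaplun, D.~Kalimeris, T.~Yang, B.~L.~Edelman, F.~Zhang and B.~Barak. SGD on neural networks learns functions of increasing complexity. NeurIPS, 2019. arXiv:1905.11604.
\bibitem{OD} R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
\bibitem{PW} W.~W.~Peterson and E.~J.~Weldon. \emph{Error-Correcting Codes}, 2nd edition. MIT Press, 1972.
\bibitem{Sha} O.~Shamir. The implicit bias of benign overfitting. COLT, 2022. arXiv:2201.11489.
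\bibitem{Tr} J.~A.~Tropp. The expected norm of a sum of independent random matrices: an elementary approach. High Dimensional Probability VII, 2016.
\bibitem{YS} G.~Yang and H.~Salman. A fine-grained spectral perspective on neural networks. arXiv:1907.10599, 2019.
\end{thebibliography}

\newpage
\appendix

\section{Proof of Lemma~\ref{lem:mu}}

We may assume $0<\omega\le1/8$. By the chain rule,
\[
1-\mu_Y(F;L)=H(Y\mid F)+H(Y\mid L)-H(Y\mid F,L).
\]
For $v=\pm1$, consider one of the cells $\{F=v\}$, $\{L=v\}$ and $\{F=L=v\}$. It has mass $\pi\ge1/4$, and the part of it where $Y\ne v$ has mass $\alpha\le\omega$. Its contribution to the corresponding conditional entropy is
\[
\pi H_2(\alpha/\pi)=\alpha\log_2(1/\alpha)+O(\alpha)=\alpha\log_2(1/\omega)+O(\omega).
\]
The cells with $F\ne L$ contribute at most $\omega$ to $H(Y\mid F,L)$. Summing, the coefficient of $\log_2(1/\omega)$ is $\err(F)+\err(L)-\Pr[F\ne Y,\,L\ne Y]=\omega$. \qed

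\section{From SGD to the Kernel Flow}\label{app:flow}

We use hypercontractivity in the form $\|q\|_{\nu}\le(\nu-1)^{k/2}\|q\|_2$, for $\nu\ge2$ and $\deg q\le k$~\cite[Chapter 9]{OD}. The letter $C$ denotes absolute constants.

Let $\Phi(x)=\nabla_\theta f(x;\theta_0)$ and $K(x,x')=\E\langle\Phi(x),\Phi(x')\rangle$.

\begin{lemma}[Spectrum]\label{lem:eig}
We have $K(x,x)=1$, and every $\lambda_j$ is positive. For fixed $j$, $\lambda_j=\Theta(d^{-j})$ and $\max_{i\ge j}\lambda_i=O(d^{-j})$. In particular $c_*=\Theta(1)$ and $c_*\le1$.
\end{lemma}

\begin{proof}
Let $s=\langle\bar x,\bar x'\rangle=(1+\langle x,x'\rangle/d)/2$. The standard Gaussian integrals for ReLU give
\[
2\pi K=\sqrt{1-s^2}+2s(\pi-\arccos s)=1+\pi s+s\arcsin s+\int_0^s\arcsin .
\]
This power series in $s$ has nonnegative coefficients, infinitely many of them positive. So $K=\kappa(\langle x,x'\rangle/d)$, where $\kappa$ has Taylor coefficients $\kappa_j>0$ with sum $1$.

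Now $\lambda_j=\E[\kappa(\frac1d\sum_lX_l)X_1\cdots X_j]$, and every Taylor term contributes a nonnegative amount. Hence $\lambda_j\ge\kappa_j\,j!\,d^{-j}$. Also $\sum_j\binom dj\lambda_j=1$, so $\lambda_j\le\binom dj^{-1}$. Finally, as observed in \cite{YS},
\[
\lambda_j-\lambda_{j+2}=\E\Big[\kappa\Big(\frac1d\sum_{l\ne j+1,j+2}X_l\Big)X_1\cdots X_j\Big]\ge0 .\qedhere
\]
\end{proof}

Let $\hR(h)=\hE\,\phi(yh(x))$. The \emph{kernel flow} starts at $h=0$ and solves $\partial_th=\hE[u\,y\,K(\cdot,x)]$, where $u=\sigma(-yh(x))$. It is the gradient flow of $\hR$ for the norm $\|h\|_{\mathcal H}^2=\sum_T\hat h(T)^2/\lambda_{|T|}$.

\begin{lemma}[Linearization]\label{lem:sgd}
If $B'$ is large enough in terms of $B$, then $\max_x|f_t(x)-h(x)|=o(1)$, where $h$ is the kernel flow at time $t\le d^B$.
\end{lemma}

\begin{proof}
Let $T=d^B$. Call a quantity \emph{negligible} if it is at most $(dT)^C(N^{-1/5}+\eta)$. Put $\beta=CT\sqrt{(d+\log N)/N}$. By Gaussian concentration, the inequalities of Hoeffding and Bernstein, and a union bound over the cube, the initialization satisfies the following with probability tending to one:
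\begin{itemize}
\item every neuron has $\|(w_l,v_l)\|^2\le C(d+\log N)$;
\item for every $x$, at most a fraction $\beta+C\sqrt{d/N}$ of the neurons have $|\langle w_l,\bar x\rangle|\le\beta$;
\item $|\langle\Phi(x),\Phi(x')\rangle-K(x,x')|\le C\sqrt{d/N}$ for all $x,x'$.
\end{itemize}
Fix such an initialization and a training set.

One step moves a neuron by at most $\eta N^{-1/2}$ times its norm. So up to time $T$ each neuron moves by at most $\beta$. For any parameter $\theta$ with this property, only the neurons in the second item can change their activation at $x$. Hence $\|\nabla f(x;\theta)-\Phi(x)\|$ is negligible for all $x$. The gradients are therefore bounded, and the iterates $\theta_i$ stay within $CT$ of $\theta_0$. Since $f(\cdot;\theta_0)=0$, integrating along a segment shows that $f(x;\theta_i)-\langle\Phi(x),\theta_i-\theta_0\rangle$ is negligible.

Let $\Gamma$ be one step of full-batch gradient descent for the linear model $\langle\Phi(x),\theta-\theta_0\rangle$. Its training loss is convex with Hessian at most $I$, so $\Gamma$ is $1$-Lipschitz. By the last paragraph, $\theta_{i+1}-\Gamma(\theta_i)$ is a martingale difference of norm at most $C\eta$, plus $\eta$ times a negligible vector.

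Define $\bar\theta(t)=\theta_0+\int_0^t\hE[u\,y\,\Phi(x)]$, using the weights $u$ of the kernel flow. By the third item, the linear model at $\bar\theta(t)$ differs negligibly from $h$. Since $|\partial_th|\le1$, the vector $\bar\theta(t+\eta)-\Gamma(\bar\theta(t))$ is $\eta$ times a negligible vector.

It follows that $\E\|\theta_i-\bar\theta(i\eta)\|^2$ increases in each step by at most $\eta$ times a negligible quantity. After at most $T/\eta$ steps it is negligible, and so it tends to zero if $B'$ is large.
\end{proof}

Let $K_>$ be the part of $K$ of degree greater than $k$. Its Gram matrix on the training inputs is $c_*I+\Delta$, where $\Delta$ has zero diagonal.

\begin{lemma}[The sample]\label{lem:sample}
The following hold with probability tending to one, uniformly over polynomials $q$ of degree at most $k$.
\begin{enumerate}[(i)]
\item $\|\Delta\|_{\rm op}=o(1)$.
\item For a given classifier $\ell$ and a given $\gamma$, the event $\{yq(x)\le\gamma,\ y=\ell(x)\}$ has the same empirical and population probability up to $o(1)$.
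\item $\hE|q|\ge c_k\|q\|_2$, where $c_k>0$ depends only on $k$.
\item For a fixed bounded balanced function $W$, $|\hE[Wyq]|\le o(1)\|q\|_2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We use a decoupling argument in the manner of \cite{MMM}. Let $\lambda_+=\max_{j>k}\lambda_j$, so that $n\lambda_+=O(d^{-1/2})$.

We first bound $Q=\E\max_i\sum_l\Delta_{il}^2$. For fixed $i$, the terms with $l\ne i$ are independent and have mean at most $\lambda_+$. Since $|K-\kappa(0)|\le|\langle x,x'\rangle|/d$, every fixed $L^\nu$ norm of $K(x,\cdot)-\kappa(0)$ is $O(d^{-1/2})$. By hypercontractivity the same holds for its low-degree part, and hence for $K_>(x,\cdot)$. Rosenthal's inequality for nonnegative summands now gives
\[
Q=O\big(n^{1/\nu}(n\lambda_++n^{1/\nu}/d)\big)
\]
for every fixed $\nu$. Taking $\nu$ large gives $Q=O(d^{-1/4})$.

For a uniformly random $I\subseteq[n]$, the matrix $\Delta$ is four times the mean of its $I\times I^c$ block, padded with zeros. Condition on $I$ and on the inputs indexed by $I^c$. The rows $\xi_i$ of the block are then independent, and $\E\xi_i\xi_i^\top$ is at most $\lambda_+$ times the Gram matrix of $K_>$ on $I^c$. For independent positive semidefinite matrices $T_i$ of size at most $n$, it is shown in \cite{Tr} that
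\[
\E\Big\|\sum_iT_i\Big\|\le2\Big\|\sum_i\E T_i\Big\|+C\log n\;\E\max_i\|T_i\| .
\]
Applying this to $T_i=\xi_i\xi_i^\top$ gives $(\E\|\Delta\|)^2\le Cn\lambda_+(1+\E\|\Delta\|)+CQ\log n$. Hence $\E\|\Delta\|\to0$.

(ii) These events form a class of VC dimension $O(d^k)=o(n)$.

(iii) Hypercontractivity and the Paley--Zygmund inequality give $\Pr[|q|\ge\|q\|_2/2]\ge9^{-k}/2$. These events also form a class of VC dimension $O(d^k)$.

(iv) The sum $\sum_{|T|\le k}\hE[Wy\chi_T]^2$ has expectation $O(d^k/n)$. Apply Cauchy--Schwarz.
\end{proof}

From now on we parametrize the flow by $\tau$, write a prime for $d/d\tau$, and put $\bar\tau=2+\tau$. In this time scale $h$ is the gradient flow of $\hR$ for the inner product $\langle\cdot,\cdot\rangle_*=(c_*/n)\langle\cdot,\cdot\rangle_{\mathcal H}$. With $m,u,a,g$ as in Section~\ref{sec:upper}, we have $h=(n/c_*)\hE[a\,y\,K(\cdot,x)]$. Therefore, for every function $q$,
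\begin{equation}\label{eq:rep}
\langle h,q\rangle_*=\hE[ayq],\qquad\langle h',q\rangle_*=\hE[uyq].
\end{equation}
Lemma~\ref{lem:sample}(i) gives
\begin{equation}\label{eq:split}
m=yg+a+r\qquad\text{with}\qquad\|r\|_n\le o(1)\|a\|_n .
\end{equation}
It also shows that the Gram matrix of $K$ is at least $(1-o(1))c_*I$. Hence
\begin{equation}\label{eq:au}
\|a\|_n\le(1+o(1))\|h\|_*,\qquad\|u\|_n\le(1+o(1))\|h'\|_* .
\end{equation}
For the same reason, any vector $w$ of training margins is attained by a function of $*$-norm at most $(1+o(1))\|w\|_n$. We call this function the \emph{interpolant} of $w$.

\begin{lemma}[Comparison]\label{lem:comp}
For every function $v$,
\begin{align}
\|h-v\|_*^2+2\tau\hR(h)&\le\|v\|_*^2+2\tau\hR(v),\label{eq:evi}\\
\|h\|_*^2+\tau^2\|h'\|_*^2+\tau\hR(h)&\le C\big(\|v\|_*^2+\tau\hR(v)\big).\label{eq:comp}
\end{align}
In particular, the left side of \eqref{eq:comp} is at most $C\min\{\tau,\log^2\bar\tau\}$.
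\end{lemma}

\begin{proof}
By convexity, $(\frac12\|h-v\|_*^2)'\le\hR(v)-\hR(h)$. Since $\hR(h)$ decreases, integration gives \eqref{eq:evi}. Convexity also makes $\|h'\|_*$ nonincreasing, and $\hR(h)'=-\|h'\|_*^2$. So $\frac\tau2\|h'\|_*^2$ is at most the loss at time $\tau/2$. Now \eqref{eq:evi} at times $\tau$ and $\tau/2$ gives \eqref{eq:comp}. For the last statement, take $v=0$ or the interpolant of the constant vector $\log\bar\tau$.
\end{proof}

We record two consequences. First, $\|h-g\|_2^2\le(n\lambda_+/c_*)\|h\|_*^2=O(d^{-1/2}\log^2d)$, so
\begin{equation}\label{eq:hg}
\|h-g\|_2=o(1).
\end{equation}
With Lemmas~\ref{lem:sgd} and~\ref{lem:sample}(ii), this gives, for each fixed $\gamma>0$ and $S=y\ell(x)$,
\begin{equation}\label{eq:transfer}
\omega(F_t,L)\le\err(L)+\hP[yg\le\gamma,\ S=1]+o(1).
\end{equation}
Second, if $\deg q\le j\le k$ then $\|q\|_*=O(\sqrt{d^j/n})\|q\|_2$. Lemma~\ref{lem:comp} gives $\|h\|_*+\tau\|h'\|_*=O(\log d)$ and $\|h'\|_*=O(\sqrt{n/t})$. So by \eqref{eq:rep}, uniformly over such $q$,
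\begin{equation}\label{eq:bal}
|\hE[ayq]|+\bar\tau\,|\hE[uyq]|\le o(1)\|q\|_2\qquad\text{whenever }t/d^j\to\infty .
\end{equation}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

By Chebyshev's inequality and hypercontractivity, $\hP[S=-1]\le\eps+o(1)$ and $\|\ell-\tilde\ell\|_n\le\delta+o(1)$. As in \cite{FCG}, we count errors using the derivative of the loss.

\paragraph{Part (a).}
Equation~\eqref{eq:bal} with $q=\tilde\ell$ gives $\hE[uS]\le\delta+o(1)$. Since $u\le1$, we get $\hE[u;S=1]\le\eps+\delta+o(1)$. We have $a\le\tau\to0$. So by \eqref{eq:split}, outside a set of empirical measure $o(1)$, every example with $yg\le\gamma$ has $u\ge\sigma(-2\gamma)$. Thus
\[
\hP[yg\le\gamma,\ S=1]\le(\eps+\delta)/\sigma(-2\gamma)+o(1).
\]
Apply \eqref{eq:transfer} and let $\gamma\to0$.

\paragraph{Part (b).}
Put $b=a+\bar\tau u$ and $w=1-y\tilde\ell$. With probability tending to one, $\|w\|_n^2\le(2\sqrt\eps+\delta)^2+o(1)\le6\bar\eps$. By \eqref{eq:bal},
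\begin{equation}\label{eq:b}
\hE b=\hE[bw]+o(1)\le\sqrt{6\bar\eps}\,\|b\|_n+o(1).
\end{equation}
We bound $\|b\|_n$ in two ways.

First, $0\le b\le2\bar\tau$, so $\|b\|_n^2\le2\bar\tau\,\hE b$. Substituting in \eqref{eq:b} gives $\hE b\le12\bar\eps\bar\tau+o(1)$.

Second, suppose $\tau\ge1$. Let $v$ be $\log(\bar\tau/\bar\eps)$ times the sum of $\tilde\ell$ and the interpolant of $w$. All training margins of $v$ equal $\log(\bar\tau/\bar\eps)$, so $\tau\hR(v)\le\bar\eps$. Since $\|\tilde\ell\|_*=o(1)$, we also have $\|v\|_*^2\le7\bar\eps\log^2(\bar\tau/\bar\eps)$. By \eqref{eq:au} and \eqref{eq:comp}, $\|b\|_n\le C\sqrt{\bar\eps}\log(\bar\tau/\bar\eps)$. So $\hE b\le C\bar\eps\log(\bar\tau/\bar\eps)+o(1)$.

Together the two bounds give, for every $\tau$,
\[
\hE b\le C\,\bar\eps\,\Psi(\bar\eps,\tau)\log\bar\tau+o(1).
\]
By \eqref{eq:split} and Lemma~\ref{lem:comp}, $\|r\|_n=o(1)\log\bar\tau$. So $r\le\frac14\log\bar\tau$ outside a set of empirical measure $o(1)$. Consider an example with this property and with $yg\le\frac14\log2$. Either $a\ge\frac14\log\bar\tau$, or else $m\le\frac34\log\bar\tau$ and so $\bar\tau u\ge\frac12\bar\tau^{1/4}$. In both cases $b\ge\frac18\log\bar\tau$. Markov's inequality and \eqref{eq:transfer} finish the proof.

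\paragraph{Part (c).}
We first isolate the properties of the late flow. Comparing the growth of the norm with the logarithm of the loss is a standard step in the study of margin maximization~\cite{LL}.

\begin{lemma}\label{lem:margin}
Let $\tau\ge n^D$ with $D\ge3$. Put $\rho=\log(1/\hR(h))$ and $\bar a=a/\rho$. With probability tending to one, $\rho\ge\frac12\log\tau$, all training margins exceed $1$, and
\[
\|\bar a\|_n\le C,\qquad\hE(1-m/\rho)_+=o(1),\qquad\|\bar a\|_n^2\le\hE\bar a+C/D+o(1).
\]
\end{lemma}

\begin{proof}
Lemma~\ref{lem:comp} gives $\hR(h)\le C\tau^{-1}\log^2\bar\tau$ and $\|h\|_*\le C\log\bar\tau$. This proves the bounds on $\rho$ and $\|\bar a\|_n$.

From time $\tau_1=n^3$ onward, $\hR(h)\le n^{-2}$. So every example has $\phi(m)\le1/n$, and in particular $m>1$. For fixed $\gamma\in(0,1)$, Markov's inequality applied to the loss gives $\hP[m\le(1-\gamma)\rho]\le2e^{-\gamma\rho}$. This proves the second displayed bound.

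After time $\tau_1$ we also have $u=1-e^{-\phi(m)}\ge\phi(m)/(1+1/n)$. By Cauchy--Schwarz,
\[
\Big(\int_{\tau_1}^\tau\|h'\|_*\Big)^2\le\int_{\tau_1}^\tau\hR(h)\cdot\int_{\tau_1}^\tau\frac{\|h'\|_*^2}{\hR(h)}\le(1+1/n)\,(\hE a)\,\rho .
\]
At time $\tau_1$ the norm of $h$ is at most $C\log n\le C\rho/D$. Hence \eqref{eq:au} gives $\|\bar a\|_n\le(\hE\bar a)^{1/2}+C/D+o(1)$. Squaring proves the last bound.
\end{proof}

The statement about training error follows from Lemmas~\ref{lem:sgd} and~\ref{lem:margin}. The last bound of Lemma~\ref{lem:margin} implies $\|\bar a\|_n\le1+C/D+o(1)$. So \eqref{eq:bal} gives $\hE[\bar aS]\le\delta+C/D+o(1)$.

The quantity $\bar a^2-\bar a+\bar aS$ equals $\bar a^2$ when $S=1$, and it is at least $-1$ when $S=-1$. Taking means,
\[
\hE[\bar a^2;S=1]\le\eps+\delta+C/D+o(1).
\]
By \eqref{eq:split} and Lemma~\ref{lem:margin}, outside a set of empirical measure $o(1)$, every example with $yg\le1$ has $\bar a=(m-yg-r)/\rho\ge1-o(1)$. Now apply \eqref{eq:transfer} with $\gamma=1$. \qed

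\section{Encoded Tasks and Their Limits}\label{app:limits}

\begin{proof}[Proof of Lemma~\ref{lem:code}]
Identify the characters of $\{\pm1\}^s$ with vectors $\alpha\in\mathbb F_2^s$. For each $v\in\mathbb F_2^s$, reserve
\[
N_v=|\mathcal S|+1+\sum_{\alpha\in\mathcal S}(-1)^{\alpha\cdot v}\ge1
\]
input coordinates other than $x_1$, and label them $v$. Let $z_l(x)$ be the product of the coordinates whose label has $v_l=1$. Then $\chi_\alpha(z(x))$ is the product of the coordinates whose label has $\alpha\cdot v=1$. For $\alpha\ne0$ their number is
\[
\frac12\sum_vN_v\big(1-(-1)^{\alpha\cdot v}\big)=2^{s-1}\big(|\mathcal S|+1-\one[\alpha\in\mathcal S]\big).
\]
This gives the stated degrees. The number is always positive, so every nonconstant character of $z(X)$ has mean zero, and $z(X)$ is uniform.
\end{proof}

In an encoded task, a function $W$ of $(z,S)$ satisfies $\E[WY\mid X]=X_1\E[WS\mid z]$. If $\E[WS]=0$, this has no terms of degree below $k$. If also $\E[WS\chi(z)]=0$ for all $\chi\in\mathcal S$, then $W$ is balanced.

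\begin{lemma}[First phase]\label{lem:first}
On an encoded task with $\eps=\Pr[S=-1]\in(0,\frac12)$, SGD first learns $L=X_1$.
\end{lemma}

\begin{proof}
Let $G=x_1\log\frac{1-\eps}\eps$ and $U=\sigma(-yG)$. Then $\E[US]=0$. Let $R$ denote the population loss, and suppose $t/d\to\infty$ and $t/d^k\to0$.

By \eqref{eq:evi}, $\hR(h)\le\hR(G)+O(d/t)=R(G)+o(1)$. By Lemma~\ref{lem:comp}, $\|h\|_{\mathcal H}^2\le Ct$. The Rademacher complexity of this ball is $O(\sqrt{t/n})$ and $\phi$ is $1$-Lipschitz. So $R(h)\le R(G)+o(1)$.

Since $\E[UY\mid X]$ has no terms of degree below $k$, Lemma~\ref{lem:eig} gives $|\E[UY(h-G)]|=O(\sqrt{t/d^k})=o(1)$. Therefore
\[
\E\big[\phi(Yh)-\phi(YG)-\phi'(YG)\,Y(h-G)\big]=o(1).
\]
As $G$ is bounded, the integrand is at least a constant times $\min\{|h-G|,|h-G|^2\}$. So $h(X)-G(X)\to0$ in probability. Lemma~\ref{lem:sgd} completes the proof.
\end{proof}

\begin{lemma}[Bounded $\tau$]\label{lem:ode}
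Consider a junta task. Let $(G_\tau,A_\tau)_{\tau\ge0}$ be a continuous solution of \eqref{eq:limit} that depends only on $y$ and a fixed set of coordinates. If $\tau$ stays bounded and $t/d^k\to\infty$, then $\|h-G_\tau\|_2=o(1)$.
\end{lemma}

\begin{proof}
We work on the time interval from $\tau_*=\min\{\tau,d^{-1/4}\}$ to $\tau$, where \eqref{eq:bal} holds uniformly with $j=k$. The functions $U$ lie in a fixed finite-dimensional space of balanced functions. So Lemma~\ref{lem:sample}(iv) also holds uniformly for them.

Put $w=m-(yG+A)=y(g-G)+(a-A)+r$, and let $\mathcal D=\hE[(U-u)w]$. The two uniform bounds and \eqref{eq:split} give
\begin{equation}\label{eq:D}
\mathcal D=-\hE[(u-U)(a-A)]+o(1)\big(1+\|g-G\|_2\big).
\end{equation}
Since $\sigma$ is increasing and $yG+A$ is bounded, there is a constant $c_0>0$ such that
\begin{equation}\label{eq:Dlow}
\mathcal D\ge c_0\,\hE\min\{|w|,w^2\}.
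\end{equation}
By Lemma~\ref{lem:sample}(iii), the right side is at least $c_0c_k\|g-G\|_2-O(1)$. Comparing with \eqref{eq:D} shows that $\|g-G\|_2=O(1)$.

Now \eqref{eq:D} reads $(\frac12\|a-A\|_n^2)'=-\mathcal D+o(1)\le o(1)$. At time $\tau_*$ we have $|a-A|\le\tau_*$. So $\|a-A\|_n=o(1)$ on the whole interval, and \eqref{eq:D} gives $\mathcal D=o(1)$. By \eqref{eq:Dlow}, $\hE|w|=o(1)$, and hence $\hE|g-G|=o(1)$. Lemma~\ref{lem:sample}(iii) and \eqref{eq:hg} finish the proof.
\end{proof}

\begin{lemma}[Large $\tau$]\label{lem:end}
Consider a junta task. Let $q_*$ be the part of $\E[Y\mid X]$ of degree at most $k$, and suppose that $\max|q_*|<1$. If $\tau\ge n^D$ with $D\ge3$, then $\|h/\rho-q_*\|_2\le C'/\sqrt D+o(1)$, where $C'$ depends only on the task and $k$.
\end{lemma}

\begin{proof}
The function $W=1-yq_*$ is balanced, and it lies between a positive constant and $2$. For any $q$ of degree at most $k$, we have $\hE[W|q|]=2\hE[W(yq)_+]-\hE[Wyq]$. So parts (iii) and (iv) of Lemma~\ref{lem:sample} give
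\begin{equation}\label{eq:oneside}
\|q\|_2\le C'\,\hE(yq)_+ .
\end{equation}
All margins are positive, so $-yg\le a+r$. Applying \eqref{eq:oneside} to $-g$ gives $\|g\|_2=O(\rho)$. Hence $\hE[Wyg]=o(1)\rho$.

By \eqref{eq:split}, Lemma~\ref{lem:margin} and Lemma~\ref{lem:sample}(iv),
\[
\hE[W\bar a]=\hE[Wm]/\rho+o(1)\ge\hE W-o(1)=\|W\|_n^2-o(1).
\]
By \eqref{eq:bal} and Lemma~\ref{lem:margin},
\[
\hE[W\bar a]=\hE\bar a+o(1)\ge\|\bar a\|_n^2-C/D-o(1).
\]
Adding the two inequalities gives $\|\bar a-W\|_n^2\le C/D+o(1)$. Finally,
\[
y(q_*-g/\rho)=(1-m/\rho)+(\bar a-W)+r/\rho .
\]
The positive part of the right side has empirical mean at most $\sqrt{C/D}+o(1)$. Apply \eqref{eq:oneside} and \eqref{eq:hg}.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We use the construction of Section~\ref{sec:mid}. By Lemma~\ref{lem:first}, SGD first learns $L$. In this appendix $p$ is small in terms of $J$, and implied constants depend only on $J$. Put $\Lambda=\log(1/\eps)$.

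\paragraph{Solving the limit equations.}
On level $i$ the feature $\xi=\sum_{l<l'}(b_l-p)(b_{l'}-p)$ takes the value $\xi_i=\binom i2-(J-1)pi+\binom J2p^2$. Put
\[
\vartheta_i=\frac{\xi_i-\xi_0}{\xi_J-\xi_0}=\frac{i(i-1)}{J(J-1)}+O(p),\qquad\vartheta=\vartheta_{J-1}=1-\frac2J+O(p).
\]
Then $\vartheta_0=0$, $\vartheta_1<0$, $\vartheta_J=1$, and $0<\vartheta_i<1$ for $2\le i<J$. We look for a solution with
\[
G=x_1Z_i\ \text{ on level }i,\qquad Z_i=(1-\vartheta_i)Z_0+\vartheta_iZ_J .
\]
Such a $G$ has degree at most $k$, because $\xi=p^2\sum_{\chi\in\mathcal S}\chi$.

Let $P_i=\Theta(p^i)$ be the mass of the correctly labeled points of level $i$, and let $A_i,U_i$ be the values of $A,U$ on them. We use the subscript $*$ for the flipped points. Given the values of $A$, let $(Z_0,Z_J)$ minimize
\[
\sum_iP_i\,\phi(Z_i+A_i)+\eps\,\phi(-Z_{J-1}+A_*).
\]
This function has a positive definite Hessian. It is coercive, because $Z_0\ge0$, $Z_J\ge0$ and $Z_{J-1}\le0$ together force $Z=0$. So the minimizer is a smooth function of $A$. Since $0<U<1$, the equation $A'=U$ with $A(0)=0$ has a solution for all time. The optimality conditions are
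\begin{equation}\label{eq:opt}
\sum_iP_iU_i=\eps U_*,\qquad\sum_iP_iU_i\vartheta_i=\vartheta\,\eps U_* .
\end{equation}
They say that $\E[US]=\E[US\xi]=0$.

If $\chi\in\mathcal S$ involves blocks $l$ and $l'$, then $\E[\chi\mid b_1,\dots,b_J]=(b_l-p)(b_{l'}-p)/(1-p)^2$. By symmetry between the blocks, $\E[US\chi]$ is therefore the same for all $\chi\in\mathcal S$, and so it is zero. Hence $U$ is balanced and we have a solution of \eqref{eq:limit}.

Every classifier errs on mass at least $\eps$ within level $J-1$. So by Lemmas~\ref{lem:sgd} and~\ref{lem:ode}, when $t/d^k\to\infty$ and $\tau\to\tau_0$,
\begin{equation}\label{eq:goal}
Z_J(\tau_0)<0\quad\Longrightarrow\quad\err(F_t)\ge(1+M)\eps-o(1).
\end{equation}

\paragraph{The intermediate levels are negligible.}
The first equation in \eqref{eq:opt} gives $U_0\le2\eps U_*$ and $U_J\le U_*/M\le2/3$. Hence $A_0\le2\eps\tau$ and $A_J\le A_*/M$. Suppose that
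\begin{equation}\label{eq:boot}
\tau\le1/(2\eps)\qquad\text{and}\qquad A_J\le\tfrac12\log(1/p).
\end{equation}
Since $e^{-Z_i}=e^{A_i}U_i/(1-U_i)$, we obtain
\begin{equation}\label{eq:Z0}
e^{-Z_0}=O(\eps U_*),\qquad e^{-Z_J}=O\big(\eps U_*\,p^{-J-1/2}\big).
\end{equation}
For $2\le i<J$, the logit $Z_i$ is a convex combination of $Z_0$ and $Z_J$. So
\begin{equation}\label{eq:mid}
P_iU_i\le P_ie^{-Z_i}=O\big(\eps U_*\,p^{\,i-J\vartheta_i-1/2}\big)=O(\sqrt p)\,\eps U_*,
\end{equation}
because $i-J\vartheta_i=i(J-i)/(J-1)+O(p)\ge1-O(p)$. Also $|\vartheta_1|P_1U_1=O(p)\,\eps U_*$. The second equation in \eqref{eq:opt} now gives
\begin{equation}\label{eq:UJ}
U_J=\big(\vartheta+O(\sqrt p)\big)\,U_*/M .
\end{equation}

\paragraph{Part (a).}
Take $M=2-5/J$, so that $\eps=p^J/M$, and let $p\to0$. At $\tau=0$ we have $A=0$, so \eqref{eq:boot} holds. We have $Z_0\ge\Lambda-O(1)$ by \eqref{eq:Z0}, and $Z_J\ge-\log2$ because $U_J\le2/3$. Hence $Z_{J-1}\to\infty$ and $U_*=\sigma(Z_{J-1})\to1$. By \eqref{eq:UJ},
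\[
\sigma(-Z_J)=U_J\to\frac{J-2}{2J-5}>\frac12 .
\]
So $Z_J(0)<0$ for all small $p$, and \eqref{eq:goal} applies.

\paragraph{Part (b).}
Take $J=4$ and write $\Psi=\Psi(\eps,\tau_0)$. We will choose a small absolute constant $\beta\le1/4$, and then a large absolute constant $\Psi_0$.

If $\Psi<\Psi_0$, take an encoded task in which $S$ is independent of $z$ and $\Pr[S=-1]=\eps$. Every classifier then has error at least $\eps\ge\eps\Psi/\Psi_0$.

Now let $\Psi\ge\Psi_0$. Then $\log(2+\tau_0)\le\Lambda/(\Psi_0-1)$. So $\Lambda$ is large and $\tau_0\le1/(2\eps)$. Choose $p$ so that $M=p^4/\eps\in[\beta\Psi/16,\beta\Psi]$. For large $\Psi_0$ we have
\begin{equation}\label{eq:M}
11\le M\le\frac{2\beta\min\{\tau_0,\Lambda\}}{\log(2+\tau_0)}\le\min\{\tau_0,\Lambda\},\qquad\log(1/p)\ge\Lambda/5 .
\end{equation}
Work on the longest initial part of $[0,\tau_0]$ on which \eqref{eq:boot} holds. By \eqref{eq:UJ},
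\begin{equation}\label{eq:Z4}
Z_4=\log(M/U_*)-A_4+O(1).
\end{equation}
With \eqref{eq:Z0} this shows $Z_0\ge Z_4$. Since $\vartheta_1<0$, it follows that $Z_1\ge Z_0$, and so $P_1U_1=O(p)\,\eps U_*$. By \eqref{eq:opt}, \eqref{eq:mid} and \eqref{eq:UJ}, we get $P_0U_0=(\frac12+O(\sqrt p))\eps U_*$. Hence
\[
Z_0=\Lambda+\log(1/U_*)+O(1).
\]
Substituting these two expressions into $U_*/(1-U_*)=e^{Z_3-A_*}$ gives
\[
\frac{U_*^2}{1-U_*}=\Theta(e^{-Q}),\qquad\text{where}\quad Q=A_*+\vartheta A_4-(1-\vartheta)\Lambda-\vartheta\log M .
\]
Equivalently, $U_*=\Theta(\min\{1,e^{-Q/2}\})$. We also have $-\frac23\Lambda\le Q(0)\le-\frac13\Lambda$ and $U_*\le Q'\le2U_*$.

It follows that $(e^{Q/2})'=O(1)$, so $e^{Q/2}=O(1+\tau)$. This has two consequences. First,
\begin{equation}\label{eq:Ustar}
\log(1/U_*)\le\log(1+\tau)+O(1).
\end{equation}
Second, $A_*\le Q-Q(0)\le\frac23\Lambda+2\log(1+\tau_0)+O(1)\le\Lambda$. So $A_4\le\Lambda/11<\frac12\log(1/p)$. By continuity, \eqref{eq:boot} holds on all of $[0,\tau_0]$.

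If $Q(\tau_0)\le0$, then $U_*=\Theta(1)$ throughout, and $A_*(\tau_0)=\Omega(\tau_0)$. Otherwise $2A_*(\tau_0)\ge-Q(0)\ge\Lambda/3$. In both cases, integrating \eqref{eq:UJ} gives $A_4(\tau_0)\ge c_1\min\{\tau_0,\Lambda\}/M$. Combining this with \eqref{eq:M}, \eqref{eq:Z4} and \eqref{eq:Ustar},
\[
Z_4(\tau_0)\le\Big(C_1-\frac{c_1}{2\beta}\Big)\log(2+\tau_0).
\]
The constants $c_1,C_1>0$ are absolute and do not depend on $\beta$. Choose $\beta<c_1/(2C_1)$. Then \eqref{eq:goal} gives $\err(F_t)\ge\beta\eps\Psi/16-o(1)$. \qed

\section{Proof of Theorem~\ref{thm:late}}\label{app:late}

We use the model of Section~\ref{sec:late}, with $\Pr[V]\in(0,1)$ a dyadic rational close to $2\eps$. The Bayes error is at most $p/2$, and
\[
\err(L)=\tfrac12\Pr[V]+\tfrac p2\Pr[V^c]<\tfrac12 .
\]
By Lemma~\ref{lem:first}, SGD first learns $L$. Now write
\[
\E[S\mid z]=\big[(1-p)\one_{V^c}+p\,\one_V\,\zeta\,(b-p)\big]+(1-p+p^2)\,\one_V\,\zeta .
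\]
The bracket is a combination of the constant and of characters in $\mathcal S$. The last term involves only nonconstant characters outside $\mathcal S$. So the function $q_*$ of Lemma~\ref{lem:end} is $x_1$ times the bracket, and $0<|q_*|\le1-p$ everywhere. By Lemmas~\ref{lem:sgd} and~\ref{lem:end}, whenever $\tau\ge n^D$,
\[
\Pr[F_t\ne\operatorname{sign}q_*(X)]\le C''/D+o(1),
\]
where $C''$ depends only on the task. The training error is zero by Theorem~\ref{thm:upper}(c).

Let $F=\operatorname{sign}q_*(X)$. It equals $X_1$ outside $V$, and $-X_1\zeta$ on $V\cap\{b=0\}$. The pair $(YL,FL)$ is independent of the unbiased sign $L$. As $p\to0$ and $\Pr[V]\to2\eps$, its law tends to the law with masses $1-2\eps$, $\eps$ and $\eps$ at $(1,1)$, $(1,-1)$ and $(-1,1)$. Under this law $\err(F)=2\eps$, and
\[
H(Y\mid F)=H_2(2\eps),\qquad H(Y\mid L)=H_2(\eps),\qquad H(Y\mid F,L)=H_2(2\eps)+2\eps-H_2(\eps).
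\]
Hence $\mu_Y(F;L)=1+2\eps-2H_2(\eps)$. Both the error and the performance correlation are continuous in the joint law of $(Y,L,F)$. The theorem follows by choosing first $V$ and $p$, and then $D$. \qed

\end{document}
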